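\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Achievability Proof for Joint Message and State Communication Under Arbitrarily Varying Jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transmission of a message together with a random channel state is considered, over a finite-alphabet channel with a jammer who does not see the state. Chen and Boche gave a lower bound on the capacity--distortion function for deterministic codes, strictly causal state observation and average error, assuming that the state-averaged channel is nonsymmetrizable. We give a short, self-contained proof of a bound that is at least as large and does not need their second nonsymmetrizability condition. The decoder compares two codewords by the sign of an additive score, and no coding theorem for arbitrarily varying channels is assumed. The same argument proves their noncausal maximal-error bound whenever the state is not constant. The distortion constraint is met exactly, except at the least possible distortion, where an arbitrarily small excess is allowed. Two examples show that the original statements fail without these two qualifications.
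\end{abstract}

\section{Introduction}
In integrated sensing and communication, one signal has to deliver data and also inform the receiver about the environment. A basic model is a channel with a random state that the encoder observes and the receiver estimates. It was studied for noncausal observation in \cite{sutivong,kim} and for causal and strictly causal observation in \cite{choudhuri}.

Unknown interference is modeled by the arbitrarily varying channel (AVC) \cite{bbt}. Ahlswede \cite{ahlswede} showed that the average-error capacity of deterministic codes is either zero or equal to the random-code capacity. Symmetrizable channels have capacity zero \cite{ericson}, and Csisz\'ar and Narayan \cite{cn} proved that all others have positive capacity. A lower bound for maximal error is due to Csisz\'ar and K\"orner \cite{ck81}.

Chen and Boche \cite{cb} combined the two models. Their main theorem \cite[Theorem 2]{cb} bounds the capacity--distortion function from below for strictly causal observation and average error. Its proof has two layers. The message layer relies on \cite{cn}. The state layer uses Wyner--Ziv binning and a second decoder in the style of \cite{cn}, with its own nonsymmetrizability condition, unambiguity lemma and analysis of joint types. A separate construction, based on \cite{ck81}, treats noncausal observation and maximal error \cite[Theorem 3]{cb}.

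This paper proves the main theorem with one layer. The codeword and the state description are treated as a single input word, and there are three steps.
\begin{enumerate}
\item Nonsymmetrizability implies that a certain convex set misses the origin. Its point nearest to the origin is an antisymmetric score for comparing two codewords. The resulting decoder is unambiguous by construction, and its analysis needs no case distinction among joint types.
\item The description is chosen by a likelihood encoder. Up to a small total variation distance, all indices are then uniform and each block is one use of a code for an ordinary AVC. Decoding the blocks backwards makes binning unnecessary.
\item The encoder's random choices are frozen by one application of Hoeffding's inequality.
\end{enumerate}
Besides elementary probability, only the standard estimates in Appendix~\ref{app:facts} are used. In particular, the achievability theorem of \cite{cn} for unconstrained AVCs is a special case of our argument. A proof by Ahlswede's elimination technique would need its positivity part as an input. The same three steps give \cite[Theorem 3]{cb} for every nonconstant state.

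Most of the tools are known. The closest work is that of Kosut and Kliewer \cite{kk}, whose one-shot bound for AVCs allows a general pairwise test. The concentration step in Lemma~\ref{lem:pack} is their argument, which refines \cite{cn}, applied here to subsets of a codebook. They use a test based on joint types, which our additive score replaces. Obtaining tests by convex separation is an old device for AVCs; see \cite{ahlswede,ab}. Soft covering and the likelihood encoder come from \cite{wyner,cuff,scp}. Backward decoding without binning is known from relaying \cite{wuxie}, and backward simultaneous decoding was applied to state communication without a jammer in \cite{li}. The noncausal codebook is that of \cite{gp}, and the freezing step follows the sampling idea of \cite{ahlswede}. Our contribution is the score-based decoder and the reduction of both problems to a single packing lemma for it.

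Section~\ref{sec:results} contains the model and the results, Section~\ref{sec:boundary} treats two boundary cases, and Section~\ref{sec:conclusion} concludes. The theorems and lemmas are proved in the appendices.

\section{Models and Results}\label{sec:results}
All alphabets are finite, logarithms are binary, and $[1:M]=\{1,\dots,M\}$. We write $I(a^n;y^n)$ for the mutual information of the joint type of two sequences, and $\|P-Q\|=\frac12\sum|P-Q|$ for total variation distance. In an optimization over $Q_J$, the symbol $J\sim Q_J$ is independent of the state, the input and the auxiliary variables.

\subsection{Channel Model}
The channel $W(y|x,s,j)$ is memoryless. The states are i.i.d.\ with law $Q_S$, and states of probability zero are deleted. The jamming sequence is arbitrary but does not depend on the states. A distortion function $d:\mathcal S\times\hat{\mathcal S}\to[0,\infty)$ is extended additively to sequences. Put
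\[
d_{\max}=\max_{s,\hat s}d(s,\hat s),\qquad D_{\min}=\E\min_{\hat s}d(S,\hat s).
\]

\begin{definition}
An $(N,R)$ code has a message set $\mathcal M$ of size $\lceil2^{NR}\rceil$, a deterministic encoder, and a deterministic receiver map $y^N\mapsto(\hat m,\hat s^N)$. The encoder is strictly causal if $x_i$ is a function of $(m,s^{i-1})$, and noncausal if $x^N$ is a function of $(m,s^N)$.
\end{definition}

\subsection{Average Error Criterion}
\begin{definition}\label{def:ach}
A pair $(R,D)$ is achievable under average error if, for every $\epsilon>0$ and all large $N$, there is an $(N,R)$ code such that, for a uniform message and every $j^N$,
\begin{equation}\label{eq:ach}
\Pr\{\text{the message is decoded wrongly}\}\le\epsilon,\qquad \tfrac1N\E\, d(S^N,\hat S^N)\le D.
\end{equation}
When $D=D_{\min}$, and only then, the last $D$ is replaced by $D+\epsilon$. The suprema of the achievable rates for strictly causal and noncausal encoders are $C_{a,s}(D)$ and $C_{a,n}(D)$, with $\sup\emptyset=0$.
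\end{definition}

For $D>D_{\min}$ this is the definition in \cite{cb}. At $D=D_{\min}$ the main theorem of \cite{cb} is false without the excess $\epsilon$, as Example~\ref{ex:endpoint} shows.

\begin{definition}
An AVC $V(y|a,j)$ is symmetrizable if some kernel $T(j|a)$ satisfies
\begin{equation}\label{eq:sym}
\sum_jV(y|a,j)T(j|a')=\sum_jV(y|a',j)T(j|a)\qquad\text{for all }a,a',y.
\end{equation}
\end{definition}

Our decoder rests on the following consequence of nonsymmetrizability.

\begin{lemma}\label{lem:score}
Let $V$ be nonsymmetrizable and let $Q_A$ have full support. There are $\gamma>0$ and $\phi:\mathcal A\times\mathcal A\times\mathcal Y\to[-1,1]$ such that $\phi(a,a',y)=-\phi(a',a,y)$ and
\[
\sum_{a,y}Q_A(a)V(y|a,j)\,\phi(a,a',y)\ge\gamma\qquad\text{for all }a',j.
\]
\end{lemma}
Thus a random transmitted letter has a positive expected score against every rival letter, whatever the jammer does. The proof is in Appendix~\ref{app:score}.

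\subsection{Maximal Error Criterion}
The functions $C_{m,s}(D)$ and $C_{m,n}(D)$ are defined as in Definition~\ref{def:ach}, with both conditions in \eqref{eq:ach} required for each message separately.

Two inputs $a,a'$ of an AVC $V$ are \emph{adjacent} if $\sum_jV(\cdot|a,j)Q_1(j)=\sum_jV(\cdot|a',j)Q_2(j)$ for some distributions $Q_1,Q_2$. Following \cite{ck81,cb}, let $D(Q_A)$ be the least value of $I(A;\tilde A)$ when $A$ and $\tilde A$ both have law $Q_A$ and are adjacent with probability one. If $V$ is symmetrizable, then all pairs are adjacent and $D(Q_A)=0$.

\subsection{Main Results: Average Error Criterion}
Let $Q_{Y|XJ}(y|x,j)=\sum_sQ_S(s)W(y|x,s,j)$.

\begin{theorem}\label{thm:sc}
Let $Q_{Y|XJ}$ be nonsymmetrizable. For every law $Q_XQ_SQ_{U|XS}$ and every $h:\mathcal X\times\mathcal U\times\mathcal Y\to\hat{\mathcal S}$ with $\max_{Q_J}\E\,d(S,h(X,U,Y))\le D$,
\begin{equation}\label{eq:sc}
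C_{a,s}(D)\ge\min_{Q_J}I(X,U;Y)-I(U;S|X).
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:sc}. Since $I(X,U;Y)=I(X;Y)+I(U;Y|X)$, the main theorem of Chen and Boche follows.

\begin{corollary}[{\cite[Theorem 2]{cb}}]\label{cor:sc}
Under the assumptions of Theorem~\ref{thm:sc},
\[
C_{a,s}(D)\ge\min_{Q_J}I(X;Y)+\min_{Q_J}I(U;Y|X)-I(U;S|X).
\]
\end{corollary}

\begin{remark}
In \cite{cb}, the induced channel $Q_{Y|UXJ}$ must also be nonsymmetrizable-$\mathcal U|\mathcal X$. No such condition is needed here.
\end{remark}

For noncausal observation, fix $Q_SQ_{U|S}Q_{X|US}$, let $\mathcal U$ be the support of $Q_U$, and put
\begin{equation}\label{eq:quj}
Q_{Y|UJ}(y|u,j)=\sum_{s,x}Q_{S|U}(s|u)Q_{X|US}(x|u,s)W(y|x,s,j).
\end{equation}

\begin{theorem}[{\cite[Corollary 2]{cb}}]\label{thm:nc}
If $Q_{Y|UJ}$ is nonsymmetrizable and $h:\mathcal U\times\mathcal Y\to\hat{\mathcal S}$ satisfies $\max_{Q_J}\E\,d(S,h(U,Y))\le D$, then
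\begin{equation}\label{eq:nc}
C_{a,n}(D)\ge\min_{Q_J}I(U;Y)-I(U;S).
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:nc}.

\subsection{Main Results: Maximal Error Criterion}
A nonconstant state gives a deterministic encoder a source of randomness that the jammer cannot see. The two bounds therefore extend to maximal error.

\begin{theorem}\label{thm:max}
Let $H(S)>0$. Under the respective assumptions of Theorems~\ref{thm:sc} and~\ref{thm:nc}, the bounds \eqref{eq:sc} and \eqref{eq:nc} also hold for $C_{m,s}(D)$ and $C_{m,n}(D)$. If $H(S)=0$, they hold under maximal error provided that the encoder may use private randomness.
\end{theorem}
This is proved along with Theorems~\ref{thm:sc} and~\ref{thm:nc}.

\begin{corollary}[{\cite[Theorem 3]{cb} for a nonconstant state}]\label{cor:nc}
Let $H(S)>0$. For all $Q_{U|S}$, $Q_{X|US}$ and $h$ with $\max_{Q_J}\E\,d(S,h(U,Y))\le D$,
\begin{equation}\label{eq:cbmax}
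C_{m,n}(D)\ge\min\Big\{\min_{Q_{J|U}}I(U;Y),\,D(Q_U)\Big\}-I(U;S),
\end{equation}
where both terms in braces refer to the AVC \eqref{eq:quj}.
\end{corollary}
Indeed, if the right side is positive, then $D(Q_U)>0$, so \eqref{eq:quj} is nonsymmetrizable. Theorem~\ref{thm:max} applies, and a minimum over $Q_{J|U}$ is at most the minimum over $Q_J$. The formulation in \cite{cb} also lets the jamming kernel in the formula depend on $s$, which can only lower the two terms in braces.

\begin{remark}
For the channel of \cite[Example 4]{cb}, Theorem~\ref{thm:max} attains under maximal error the positive rate exhibited there for average error. The smaller maximal-error value in that example comes from a converse stated for a different model, in which the observation delay equals the block length.
\end{remark}

\section{Boundary Cases}\label{sec:boundary}
\subsection{The Least Distortion}
\begin{example}\label{ex:endpoint}
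Let $|\mathcal J|=1$, let $X$ be binary, and let $S$ be a uniform bit. The output is $(X,S)$ with probability $1-\theta$ and is uniform on $\{0,1\}^2$ otherwise, where $0<\theta<1$. Take Hamming distortion and $D=D_{\min}=0$. Uniform $X$, $U=S$ and $h(x,u,y)=u$ satisfy all assumptions of \cite[Theorem 2]{cb}, and the bound in Corollary~\ref{cor:sc} tends to $1$ as $\theta\to0$. However, under any code every pair $(s^N,y^N)$ has positive probability. No code has expected distortion exactly zero.
\end{example}

\subsection{A Constant State}
\begin{example}
Let $|\mathcal S|=1$, $d\equiv0$, $\mathcal X=\{0,1,2\}$, $\mathcal J=\{0,1\}$ and $Y=\mathbf 1\{X=J\}$. Let $U$ be a uniform bit, with $X=2$ if $U=0$ and $X$ uniform on $\{0,1\}$ if $U=1$. Then \eqref{eq:quj} is a Z-channel that does not depend on $j$. Hence $D(Q_U)=1$ and the right side of \eqref{eq:cbmax} is positive. Yet for each codeword some jamming sequence forces the all-zero output. Every deterministic code with at least two messages has maximal error one.
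\end{example}
Thus \cite[Theorem 3]{cb} fails for a constant state and a deterministic encoder. This is an instance of the known benefit of private randomness under maximal error \cite{ahlswede}. If the state is constant and $X$ is a function of $U$, then \eqref{eq:cbmax} is the bound of \cite{ck81}, which we do not reprove.

\section{Conclusion}\label{sec:conclusion}
One packing lemma, combined with soft covering, proves the strictly causal average-error bound of Chen and Boche under fewer assumptions. For a nonconstant state it also proves their noncausal maximal-error bound. An excess distortion is needed only at $D_{\min}$. All results are lower bounds for a jammer who does not see the state, and no converse is claimed.

\appendices
\section{Standard Estimates}\label{app:facts}
\emph{Types.} If $A^n$ is i.i.d.\ and $y^n$ is fixed, then
\begin{equation}\label{eq:types}
\Pr\{I(A^n;y^n)\ge r\}\le(n+1)^{|\mathcal A||\mathcal Y|}2^{-nr}.
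\end{equation}
Indeed, there are at most $(n+1)^{|\mathcal A||\mathcal Y|}$ joint types $P$. At most $2^{nH_P(A|Y)}$ words have joint type $P$ with $y^n$, and each has probability at most $2^{-nH_P(A)}$ \cite[Chapter 2]{ckbook}.

\emph{Hoeffding's inequality} \cite{hoeffding}. A sum of independent variables, taking values in intervals of lengths $\alpha_i$, exceeds its mean by $z>0$ or more with probability at most $\exp(-2z^2/\sum_i\alpha_i^2)$. The same holds for the lower tail.

\emph{Chernoff's bound.} If $Z_1,\dots,Z_k\in[0,1]$ and $\E[Z_t|Z_1,\dots,Z_{t-1}]\le\mu$ for all $t$, then
\begin{equation}\label{eq:chernoff}
\Pr\Big\{\sum_tZ_t>z\Big\}\le2^{-z}(1+\mu)^k\le2^{2k\mu-z}.
\end{equation}
This is Markov's inequality for $2^{\sum_t Z_t}\le\prod_t(1+Z_t)$.

\section{Proof of Lemma \ref{lem:score} and Three Coding Lemmas}
\subsection{Proof of Lemma \ref{lem:score}}\label{app:score}
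For a distribution $\mu$ on $\mathcal A\times\mathcal J$, put
\[
P_\mu(a,a',y)=Q_A(a)\sum_j\mu(a',j)V(y|a,j),\qquad F_\mu(a,a',y)=P_\mu(a,a',y)-P_\mu(a',a,y).
\]
Suppose $F_\mu=0$. Summing over $(a,y)$ shows that $\mu$ has marginal $Q_A$. Dividing $F_\mu=0$ by $Q_A(a)Q_A(a')$ then gives \eqref{eq:sym} with $T(j|a)=\mu(a,j)/Q_A(a)$, a contradiction.

So the compact convex set $\{F_\mu\}$ misses the origin. Let $\phi$ be its point of least Euclidean norm. It is antisymmetric, its entries lie in $[-1,1]$, and for every $\mu$,
\[
0<\langle\phi,\phi\rangle\le\langle\phi,F_\mu\rangle=2\langle\phi,P_\mu\rangle.
\]
Take $\gamma=\langle\phi,\phi\rangle/2$ and let $\mu$ be the point mass at $(a',j)$.\hfill\qedsymbol

\subsection{Packing}
Consider a memoryless channel $V(s,y|a,j)$ with two outputs, of which the decoder sees only $y$. Assume that its marginal $V(y|a,j)$ is nonsymmetrizable. Fix $Q_A$ of full support, a function $h(a,y)$, and numbers
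\[
r<\min_{Q_J}I(A;Y),\qquad D_0>\max_{Q_J}\E\,d(S,h(A,Y)).
\]
Given a codebook and a decoder, let $e(t,j^n)$ be the probability, when the word $a^n(t)$ is sent under $j^n$, that the decoder does not return $t$ or that $\sum_id(S_i,h(a_i(t),Y_i))>nD_0$.

\begin{lemma}\label{lem:pack}
For every $\epsilon>0$ and all large $n$ there is a decoding rule with the following property. Draw $M\le2^{nr}$ words $A^n(1),\dots,A^n(M)$ independently from $Q_A^n$. For each fixed $\mathcal G\subseteq[1:M]$ with $|\mathcal G|\ge n^3$, with probability at least $1-2^{-n^2}$,
\[
\frac1{|\mathcal G|}\sum_{t\in\mathcal G}e(t,j^n)\le\epsilon\qquad\text{for all }j^n.
\]
\end{lemma}

\begin{proof}
Fix $r<r'<\min_{Q_J}I(A;Y)$, put $\delta=\epsilon/10$, and take $\phi,\gamma$ from Lemma~\ref{lem:score}.

\emph{Decoder.} A word $a^n$ is a \emph{candidate} if $I(a^n;y^n)\ge r'$. It \emph{beats} $\tilde a^n$ if $\sum_i\phi(a_i,\tilde a_i,y_i)>0$. The decoder returns the index whose word is a candidate and beats the candidates at all other indices. By antisymmetry there is at most one such index. If there is none, it returns $1$.

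\emph{One word and one rival.} Fix $j^n$. When $a^n$ is sent, let $\beta(a^n)$ be the probability that it is not a candidate or that its distortion exceeds $nD_0$. Let $p(a^n,\tilde a^n)$ be the probability that $\tilde a^n$ is a candidate and $a^n$ does not beat it. Then
\begin{equation}\label{eq:union}
e(t,j^n)\le\min\Big\{1,\ \beta(A^n(t))+\sum_{t'\ne t}p(A^n(t),A^n(t'))\Big\}.
\end{equation}
Let $A^n,\tilde A^n$ be independent with law $Q_A^n$, and put $w(\tilde a^n)=\E\,p(A^n,\tilde a^n)$. For large $n$, uniformly in $j^n$,
\begin{equation}\label{eq:three}
\E\,\beta(A^n)\le\delta,\qquad \E\,w(\tilde A^n)\le\frac{1}{n^3M},\qquad \max_{\tilde a^n}w(\tilde a^n)\le\frac1{n^3}.
\end{equation}
For the first bound, the joint type of $(A^n,S^n,Y^n)$ has mean $Q_A(a)\sum_jQ_J(j)V(s,y|a,j)$, where $Q_J$ is the type of $j^n$. Its entries have variance at most $1/n$. Chebyshev's inequality and the uniform continuity of mutual information and distortion give the bound. The second follows from \eqref{eq:types}, because $\tilde A^n$ is independent of the output and $r'>r$. For the third, the variables $\phi(A_i,\tilde a_i,Y_i)$ are independent, lie in $[-1,1]$ and have means at least $\gamma$. Hoeffding's inequality gives $w(\tilde a^n)\le\exp(-n\gamma^2/2)$.

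\emph{Concentration.} Apply \eqref{eq:chernoff} to the variables $n^3w(A^n(t))$, with $\mu=1/M$. Except with probability $4\cdot2^{-\delta n^3}$,
\begin{equation}\label{eq:wsum}
\sum_{t=1}^Mw(A^n(t))\le\delta.
\end{equation}
Next define
\[
Z_t=\min\Big\{1,\ \beta(A^n(t))+\sum_{t'<t}p(A^n(t),A^n(t'))\Big\}\cdot\mathbf 1\Big\{\sum_{t'<t}w(A^n(t'))\le\delta\Big\}.
\]
This variable depends only on the first $t$ words. Given the first $t-1$ words, its mean is at most $2\delta$, by \eqref{eq:three} and the definition of $w$. By \eqref{eq:chernoff}, $\sum_{t\in\mathcal G}Z_t\le5\delta|\mathcal G|$ except with probability $2^{-\delta|\mathcal G|}$. Reversing the order of the words gives the same bound for the variables $Z_t'$ defined with $t'>t$.

When \eqref{eq:wsum} holds, all the indicators equal one, so \eqref{eq:union} gives $e(t,j^n)\le Z_t+Z_t'$. Hence the average over $\mathcal G$ is at most $10\delta=\epsilon$ for all $j^n$, except with probability $6|\mathcal J|^n2^{-\delta n^3}\le2^{-n^2}$.
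\end{proof}

\subsection{Covering}
The next lemma is the usual soft-covering lemma \cite{wyner,cuff}, with its usual proof.

\begin{lemma}\label{lem:cover}
Fix $Q_XQ_SQ_{U|XS}$ and let $L=\lceil2^{nR'}\rceil$ with $R'>I(U;S|X)$. Draw $X^n\sim Q_X^n$ and then $U^n(1),\dots,U^n(L)$ independently from $Q^n_{U|X}(\cdot|X^n)$. Then
\[
\Delta=\Big\|\frac1L\sum_{k=1}^LQ^n_{S|XU}(\cdot|X^n,U^n(k))-Q_S^n\Big\|
\]
satisfies $\E\Delta\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $S^n\sim Q_S^n$ be independent of the words, and put $\rho_k=Q^n_{S|XU}(S^n|X^n,U^n(k))/Q_S^n(S^n)$. Given $(X^n,S^n)$, the $\rho_k$ are i.i.d.\ with mean one. Let $\Gamma=2^{nR''}$ with $I(U;S|X)<R''<R'$. The variable $\rho_k\mathbf 1\{\rho_k\le\Gamma\}$ has conditional variance at most $\Gamma$. Centering it and the remainder separately gives
\[
2\,\E\Delta=\E\Big|\frac1L\sum_k\rho_k-1\Big|\le\sqrt{\Gamma/L}+2\,\E\big[\rho_1\mathbf 1\{\rho_1>\Gamma\}\big].
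\]
The last expectation is the probability under $Q^n_{XUS}$ that $\sum_i\log\big(Q_{S|XU}(S_i|X_i,U_i)/Q_S(S_i)\big)>nR''$. The summands have mean $I(U;S|X)$, so this probability tends to zero.
\end{proof}

\subsection{Removing the Encoder's Randomness}
A \emph{seeded code} is a code whose encoder may also depend on a private random seed, drawn before transmission. Its receiver map is deterministic.

\begin{lemma}\label{lem:freeze}
Let $0<R<R_1$ and $0\le D_1<D$, and let $\kappa$ be a positive integer. Suppose that for every $\epsilon>0$ and all large $n$ there is a seeded code of length $\kappa n$ and rate at least $R_1$ that fails with probability at most $\epsilon$, for every message and jamming sequence. Here failure means a wrong message or a per-letter distortion above $D_1$. Then, with the same kind of state observation, $(R,D)$ is achievable under average error. It is achievable under maximal error if $H(S)>0$ or if seeds are allowed.
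\end{lemma}

\begin{proof}
For large $N$, write $N=\ell+\kappa n$ with $\sqrt N\le\ell<\sqrt N+\kappa$. Send a fixed letter during the first $\ell$ channel uses and estimate their states $\sigma\in\mathcal S^\ell$ arbitrarily. Then use the seeded code, keeping $\lceil2^{NR}\rceil$ of its messages. Let $\pi(m,j^N,\omega)$ be its failure probability given the seed $\omega$.

Draw an independent seed $\omega(m,\sigma)$ for every pair $(m,\sigma)$, and let the encoder look up its seed in this table. For a fixed table the encoder is deterministic. Strict causality is preserved, since $\sigma$ lies in the past. The failure probability of message $m$ and the average failure probability are
\[
\sum_\sigma Q_S^\ell(\sigma)\,\pi(m,j^N,\omega(m,\sigma))\qquad\text{and}\qquad\sum_{m,\sigma}\frac{Q_S^\ell(\sigma)}{|\mathcal M|}\,\pi(m,j^N,\omega(m,\sigma)).
\]
Each is a weighted mean of independent variables in $[0,1]$ whose expectations are at most $\epsilon$. The weights in the second are at most $2^{-NR}\le N^{-2}$. If $H(S)>0$, the weights in the first are at most $(\max_sQ_S(s))^{\sqrt N}\le N^{-2}$. By Hoeffding's inequality, a mean with such weights exceeds $2\epsilon$ with probability at most $\exp(-2\epsilon^2N^2)$. There are only exponentially many pairs $(m,j^N)$, so some table keeps all the relevant means at most $2\epsilon$.

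The corresponding expected distortion is at most $D_1+d_{\max}(2\epsilon+\ell/N)$, which is below $D$ for small $\epsilon$ and large $N$. If seeds are allowed, the same bound holds without the table.
\end{proof}

\section{Proof of Theorem \ref{thm:sc} and of Theorem \ref{thm:max} in the Strictly Causal Case}\label{app:sc}
\subsection{Choice of Parameters}
Fix $R>0$ below the right side of \eqref{eq:sc}. If there is no such $R$, there is nothing to prove.

We may assume that the single-letter distortion is strictly below $D$. If $D=D_{\min}$, this holds on replacing $D$ by $D+\epsilon$, as Definition~\ref{def:ach} permits. If $D>D_{\min}$, replace $U$ by $(U,\tilde S)$, where an independent coin makes $\tilde S=S$ with probability $\lambda$ and makes $\tilde S$ an erasure otherwise. Use a best reconstruction of $S$ in the first case and $h$ in the second. The distortion is then at most $(1-\lambda)D+\lambda D_{\min}<D$.

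We may also assume that $Q_X$ has full support, by mixing it slightly with the uniform distribution. By uniform continuity, sufficiently small changes of these two kinds keep $R$ below the bound and the distortion below $D$.

Let $A=(X,U)$, let $\mathcal A$ be its support, and put
\[
V(s,y|x,u,j)=Q_{S|XU}(s|x,u)W(y|x,s,j).
\]
The marginal $V(y|x,u,j)$ is nonsymmetrizable. Otherwise, multiply \eqref{eq:sym} by $Q_{U|X}(u|x)Q_{U|X}(u'|x')$ and sum over $u,u'$. This shows that
\begin{equation}\label{eq:avg}
\bar T(j|x)=\sum_uQ_{U|X}(u|x)T(j|x,u)
\end{equation}
symmetrizes $Q_{Y|XJ}$. Also $I_0=\min_{Q_J}I(X;Y)$ is positive, since a $Q_J$ with $I(X;Y)=0$ would be a constant symmetrizing kernel for $Q_{Y|XJ}$.

Choose $R_0>R$ and $R'>I(U;S|X)$ with $R_0+R'<\min_{Q_J}I(A;Y)$. Choose $D_0$ strictly between the single-letter distortion and $D$. Take an integer $c>R'/I_0$, and then an integer $B$ so large that
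\begin{equation}\label{eq:B}
\frac{B}{B+c}R_0>R,\qquad D_1:=D_0+\frac{c}{B+c}d_{\max}<D.
\end{equation}
Let $\epsilon>0$, let $n$ be large, and put $M_0=\lceil2^{nR_0}\rceil$ and $L=\lceil2^{nR'}\rceil$. We construct a seeded code with $B$ blocks of length $n$ and a final block of length $cn$.

\subsection{Codebook Generation}
Independently for each $(m,l)\in[1:M_0]\times[1:L]$, draw $x^n(m,l)$ and $u^n(m,l,k)$, $k\in[1:L]$, as in Lemma~\ref{lem:cover}. Let $\Delta(m,l)$ be the corresponding distance, and write $a^n(m,l,k)=(x^n(m,l),u^n(m,l,k))$.

For fixed $k$, the words $a^n(m,l,k)$ form a codebook $\mathcal C_k$ of $M_0L$ independent words with law $Q_A^n$. Let $e_k$ be its failure probability in the sense of Lemma~\ref{lem:pack}. Apply that lemma with $\mathcal G=\{m\}\times[1:L]$, and take a union bound over $(m,k)$. With probability tending to one,
\begin{equation}\label{eq:P}
\frac1L\sum_le_k((m,l),j^n)\le\epsilon\qquad\text{for all }m,k,j^n.
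\end{equation}
By Lemma~\ref{lem:cover} and Markov's inequality, the average of all the $\Delta(m,l)$ is at most $\epsilon/2$ with probability tending to one. Fix words with both properties. At least half of the values of $m$ satisfy
\begin{equation}\label{eq:C}
\frac1L\sum_l\Delta(m,l)\le\epsilon,
\end{equation}
and only these values are used.

For the final block, apply Lemma~\ref{lem:pack} at length $cn$ to the channel $Q_S(s)W(y|x,s,j)$, with input law $Q_X$ and a distortion threshold above $d_{\max}$. Since $R'/c<I_0$, it gives a code with $L$ words and average error at most $\epsilon$ for every jamming sequence.

\subsection{Encoding and Decoding}
\emph{Encoding.} The message is $(m_1,\dots,m_B)$. Draw $K_0$ uniformly from $[1:L]$. In block $b$, send $x^n(m_b,K_{b-1})$. After that block, having seen its states $S_b^n$, choose $K_b=k$ with probability proportional to
\begin{equation}\label{eq:lik}
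Q^n_{S|A}\big(S_b^n\,\big|\,a^n(m_b,K_{b-1},k)\big),
\end{equation}
or uniformly if all these numbers vanish. Send $K_B$ in the final block. This encoder is strictly causal, and all its random choices can be made from one seed.

\emph{Decoding and reconstruction.} Obtain $\hat K_B$ from the final block. For $b=B,\dots,1$, apply the decoder of $\mathcal C_{\hat K_b}$ to block $b$ to obtain $(\hat m_b,\hat K_{b-1})$. Estimate the states of block $b$ by applying $h$ letter by letter to $a^n(\hat m_b,\hat K_{b-1},\hat K_b)$ and the output. Estimate the states of the final block arbitrarily.

\subsection{Error Analysis}
Fix the message and the whole jamming sequence. We compare the real system with an ideal one. In block $b$, the ideal system first draws $K_b$ uniformly and independently of the past, and then draws $S_b^n$ from $Q^n_{S|A}(\cdot|a^n(m_b,K_{b-1},K_b))$. Everything else is unchanged.

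Condition on the past, with $K_{b-1}=l$. By Bayes' rule and \eqref{eq:lik}, the conditional law of $(K_b,Y_b^n)$ given $S_b^n$ is the same in the two systems. Their laws for block $b$ are therefore at the same distance as their laws for $S_b^n$, which is $\Delta(m_b,l)$. Couple the systems maximally, block by block, until they first differ. The ideal $K_{b-1}$ is uniform, so by \eqref{eq:C} the first difference occurs in block $b$ with probability at most $\epsilon$. The two systems thus agree throughout, except with probability $B\epsilon$.

In the ideal system, $K_0,\dots,K_B$ are independent and uniform. Given these indices, $(S_b^n,Y_b^n)$ is the output of $V$ for the input $a^n(m_b,K_{b-1},K_b)$. By \eqref{eq:P}, block $b$ fails with probability at most $\epsilon$ when it is decoded with the true codebook $\mathcal C_{K_b}$. The final block is decoded wrongly with probability at most $\epsilon$. If none of these $B+1$ events occurs, backward induction shows that all indices are decoded correctly, and the per-letter distortion is at most $D_1$.

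The real system therefore fails with probability at most $(2B+1)\epsilon$, for every message and jamming sequence. Its rate is at least $B(R_0-1/n)/(B+c)$. Since $B$ does not depend on $\epsilon$, \eqref{eq:B} and Lemma~\ref{lem:freeze} with $\kappa=B+c$ complete the proof.\hfill\qedsymbol

\section{Proof of Theorem \ref{thm:nc} and of Theorem \ref{thm:max} in the Noncausal Case}\label{app:nc}
Fix $R>0$ below the right side of \eqref{eq:nc}. Make the distortion inequality strict as in Appendix~\ref{app:sc}, keeping $Q_{X|US}$ unchanged. Passing from $U$ to $(U,\tilde S)$ preserves nonsymmetrizability, because a symmetrizing kernel could be averaged over $\tilde S$ given $U$, as in \eqref{eq:avg}. Now take $A=U$ and
\[
V(s,y|u,j)=Q_{S|U}(s|u)\sum_xQ_{X|US}(x|u,s)W(y|x,s,j).
\]
Choose $R_0>R$ and $R'>I(U;S)$ with $R_0+R'<\min_{Q_J}I(U;Y)$, and define $D_0$, $M_0$ and $L$ as before. One block suffices.

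\emph{Codebook generation.} Draw words $u^n(m,k)$, $(m,k)\in[1:M_0]\times[1:L]$, independently from $Q_U^n$. Apply Lemma~\ref{lem:pack} to each set $\{m\}\times[1:L]$, and Lemma~\ref{lem:cover} with its variable $X$ constant. As before, there is a codebook in which at least half of the values of $m$ satisfy
\[
\max_{j^n}\frac1L\sum_ke((m,k),j^n)\le\epsilon,\qquad\Big\|\frac1L\sum_kQ^n_{S|U}(\cdot|u^n(m,k))-Q_S^n\Big\|\le\epsilon.
\]
These values are the messages.

\emph{Encoding and decoding.} Given $m$ and $S^n$, choose $K=k$ with probability proportional to $Q^n_{S|U}(S^n|u^n(m,k))$, or uniformly if all these numbers vanish. Send $X^n\sim Q^n_{X|US}(\cdot|u^n(m,K),S^n)$. The receiver uses the decoder of Lemma~\ref{lem:pack} and applies $h$ to the decoded word and the output.

\emph{Error analysis.} Fix $m$ and $j^n$. By Bayes' rule and the second inequality above, the system is within total variation distance $\epsilon$ of the one in which $K$ is uniform and $(S^n,Y^n)$ is the output of $V$ for the input $u^n(m,K)$. By the first inequality, that system fails with probability at most $\epsilon$. Our seeded code thus fails with probability at most $2\epsilon$ and has rate at least $R_0-1/n$. Lemma~\ref{lem:freeze} with $\kappa=1$ and $D_1=D_0$ completes the proof.\hfill\qedsymbol

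\end{document}
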